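# A Pathwise Hoeffding Inequality: Brownian Motion Is the Worst Case for Every Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential decisions rest on bounds for the probability that a sum of bounded observations ever crosses a boundary. Such bounds are usually derived for one family of boundaries at a time. We prove a single inequality that covers all of them. Every martingale whose increments lie in intervals of length 2 can be coupled with a standard Brownian motion so that, almost surely and at all times, it stays below the Brownian running maximum plus an absolute constant. There is no logarithmic term and no exceptional event. Consequently, raising any nondecreasing Brownian boundary by a constant makes it valid for bounded data at the same risk. A converse determines the worst-case risk of every boundary, up to a shift and an error exponentially small in that shift. We apply the inequality to sequential testing and best arm identification, and show that it fails for general subgaussian walks.

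## 1 Introduction

An agent that decides for itself when to stop sampling needs error bounds that hold at all sample sizes at once. Zhao, Zhou, Sabharwal and Ermon [25] treated this as the search for a boundary $f$ that a random walk is unlikely ever to cross. They gave a boundary of order $\sqrt{n\log\log n}$, a variant for sparse stopping times, and asymptotic limits on what any boundary can achieve.

The general question behind their results is: *given an arbitrary boundary, how likely are bounded data to cross it?* Asymptotic limits cannot answer this, because they ignore every finite range of sample sizes. In practice one often computes the answer for Brownian motion and appeals to an approximation. That approximation is weakest where sequential guarantees matter most, at small risks and long horizons.

We show that Brownian motion gives a rigorous upper bound after a shift by one absolute constant. The constant does not depend on the boundary, the risk, the horizon or the distribution of the data. In a confidence bound for a mean, it costs $O(1/n)$. The comparison holds on every sample path, so it applies to all boundaries simultaneously and to any number of independent data streams.

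The result is structural: the constant produced by our proof is far too large for numerical use.

## 2 Pathwise Inequalities and Their Properties

We first fix the setting.

**Definition 1.** A *Hoeffding martingale* is a martingale $(S_n)_{n\ge0}$ with $S_0=0$ and $S_n-S_{n-1}\in[A_n,A_n+2]$ for some predictable $A_n$.

Centered sums of observations in $[-1,1]$ are examples. For observations in $[0,1]$, which match the normalization of [25], all boundaries should be halved.

**Definition 2** (Problem setup). Let $B$ be a standard Brownian motion and $M_t=\max_{u\le t}B_u$. For $f:\{1,2,\dots\}\to(-\infty,\infty]$, let

$$\mathrm{Risk}(f)=\sup_S\Pr[\exists n,\ S_n\ge f(n)],\qquad \mathrm{Br}(f)=\Pr[\exists n,\ M_n\ge f(n)],$$

where the supremum is over Hoeffding martingales. The value $f(n)=\infty$ forbids stopping at time $n$. We write $\Phi$ for the standard normal distribution function.

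### 2.1 Adaptive vs. Pathwise Inequalities

Hoeffding's inequality [7] controls $S_n$ at one time. An adaptive inequality controls $\mathrm{Risk}(f)$ for a particular $f$. By a *pathwise inequality* with constant $C$ we mean that every Hoeffding martingale can be coupled with a Brownian motion so that

$$\Pr[\,S_n\le M_n+C\ \text{ for all } n\,]=1. \tag{1}$$

Neither a boundary nor a risk appears in (1). The running maximum is needed, since $B_n$ is unbounded below and $S_n$ is not.

### 2.2 Transfer Principle

A pathwise inequality converts monotone statements about Brownian maxima into statements about bounded data.

**Proposition 1.** *Suppose the pathwise inequality holds with constant $C$. Let $S^1,S^2,\dots$ be independent Hoeffding martingales. Then there are independent Brownian motions such that, almost surely, $\max_{k\le n}S^a_k\le M^a_n+C$ for all $a$ and $n$.*

To see this, draw each Brownian motion from its conditional law given its own martingale, using independent randomization. The constant does not grow with the number of streams.

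### 2.3 Related Inequalities

*Particular boundaries.* The bounds in [9, 25] combine maximal inequalities over geometric epochs. Kuchibhotla and Zheng [14] do the same with Bentkus's sharper inequality [3]. The mixture boundaries of Robbins and Siegmund [21] are exact for Brownian motion and remain valid for subgaussian martingales [8]. For that family, the comparison we seek is already known with no shift.

Outside that family, exponential methods can lose much more. For the flat boundary $z\sqrt N$ on $n\le N$ they give $e^{-z^2/2}$, while the Brownian risk is $2\Phi(-z)$. At a fixed risk, this difference moves the boundary by order $\sqrt N$.

*One horizon.* Pinelis [20] bounds the tails of Hoeffding martingales by $5.7$ times the normal tail. Dzindzalieta [6] solves the flat boundary problem exactly for increments in $[-1,1]$. The closest precursor of (1) is Tusnády's inequality (see [5]). It gives a sure one-sided comparison, with constant error, between a simple random walk and a normal variable at one fixed time.

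*Approximations.* For i.i.d. bounded steps of unit variance, Komlós, Major and Tusnády [13] achieve $|S_n-B_n|=O(\log n)$. The implied constant is random, and the logarithm cannot be removed [2]. Nagaev [18] and Sakhanenko [23] bound the error in crossing probabilities for Lipschitz boundaries. Siegmund [24] and Keener [12] give asymptotic corrections to the Brownian approximation. Recent work obtains Brownian calibration on finite windows asymptotically [16], and finite-sample betting intervals with the limiting Gaussian width [15]. The methods in [14, 15, 16] adapt to the variance, whereas our bound, like Hoeffding's, uses only the range.

To our knowledge, (1) is new even for the simple random walk.

## 3 A Pathwise Hoeffding Bound

**Theorem 1** (Pathwise Hoeffding Inequality). *There is an absolute constant $C_*$ with the following property. For every Hoeffding martingale $S$ there is a standard Brownian motion $B$, on an extension of the probability space, such that almost surely*

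$$S_n\le \max_{0\le t\le n}B_t+C_*\qquad\text{for all } n\ge0 .$$

The coupling may use the entire path of $S$. This is harmless in applications, because the agent never constructs it. Some shift is necessary: a single fair coin toss forces $C_*\ge1-\Phi^{-1}(3/4)>0.32$.

**Corollary 1.** *Let $g:[0,\infty)\to(0,\infty]$ be nondecreasing and let $J$ be any random time. Then*

$$\Pr[J<\infty,\ S_J\ge g(J)+C_*]\le\Pr[\exists t,\ B_t\ge g(t)].$$

Indeed, $M_n\ge g(n)$ implies $B_t\ge g(t)$ for some $t\le n$.

The proof of Theorem 1 compares the times at which the two processes first reach successive levels. It has three parts.

1. Each passage of $S$ between levels is matched with a Brownian passage. A strict form of Hoeffding's lemma makes $S$ slightly slower on average.
2. The timing errors accumulate in a reserve. We bias the Brownian times so that the reserve stays bounded below on every path. The biased law has density only slightly above 1 relative to the true law.
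3. We correct the law on a rare event where $S$ is delayed for so long that the correction does no harm.

### 3.1 Arbitrary Boundaries and Limits

The next theorem shows that Theorem 1 loses almost nothing, for any boundary. It assumes no smoothness, monotonicity or growth condition.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every $f:\{1,2,\dots\}\to(0,\infty]$ and every $x\ge0$,*

$$\mathrm{Br}(f+x)-Ce^{-cx}\ \le\ \mathrm{Risk}(f)\ \le\ \mathrm{Br}(f-C_*).$$

*For nondecreasing $f$, the simple random walk already satisfies the lower bound.*

Informally, designing an adaptive Hoeffding inequality is the same problem as designing a Brownian boundary. If $\mathrm{Br}(f)\le\delta$, then $f+C_*$ has risk at most $\delta$. Conversely, if $f$ has risk at most $\delta$, then raising it by $O(\log(2/\varepsilon))$ gives Brownian risk at most $\delta+\varepsilon$.

The usual proofs of Hoeffding-type bounds use only the subgaussian property $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$. That property is not enough here.

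**Theorem 3.** *There is a random walk with bounded i.i.d. increments, satisfying $\mathbb Ee^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$, for which (1) fails for every constant and every coupling.*

## 4 Applications to ML and Statistics

We return to two decision problems studied in [25].

### 4.1 Sequential Testing for a Positive Mean

Let $\xi_1,\xi_2,\ldots\in[-1,1]$. The null hypothesis is that every conditional mean is at most zero. Take any nondecreasing design $g:[0,\infty)\to(0,\infty]$, and let

$$\alpha(t)=\Pr[\exists u\le t,\ B_u\ge g(u)]$$

be the error it spends by time $t$ on Brownian data. Reject at the first time $N$ with $\sum_{i\le N}\xi_i\ge g(N)+C_*$.

**Theorem 4.** *Under the null hypothesis, $\Pr[N\le n]\le\alpha(n)$ for every $n$. If the observations are i.i.d. with mean $\mu>0$, and $g$ is finite and concave, then*

$$\mathbb EN\le\sup\{t:\mu t\le g(t)+C_*+1\}.$$

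Thus the whole error spending schedule carries over to finite samples. The bound on $\mathbb EN$ differs from Wald's bound for Brownian data only by the constant $C_*+1$.

### 4.2 Best Arm Identification

Consider $k\ge2$ independent arms with i.i.d. rewards in $[-1,1]$ and a unique best arm. Under an arbitrary sampling rule, let $n_a\ge1$ and $\hat\mu_a$ be the current sample count and empirical mean of arm $a$. Stop and output $a$ when

$$\frac{n_an_b}{2(n_a+n_b)}(\hat\mu_a-\hat\mu_b)_+^2>\phi(n_a)+\phi(n_b)+z\qquad\text{for all } b\ne a .$$

Thresholds of this form are usually calibrated with mixture martingales [10]. They can instead be calibrated with a Brownian quantile.

**Theorem 5.** *Let $U_1,\dots,U_k$ be independent copies of $\sup_{n\ge1}\{(M_n+C_*)^2/(2n)-\phi(n)\}$. For any real function $\phi$, the probability of outputting a suboptimal arm is at most $\Pr[U_1+\max_{a\ge2}U_a>z]$.*

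By the law of the iterated logarithm, the $U_a$ are finite when $\phi(n)=\gamma\log\log(en)$ with $\gamma>1$.

## 5 Conclusions

Up to an additive constant, the Brownian running maximum dominates every Hoeffding martingale on all paths and at all times. This reduces the study of adaptive Hoeffding boundaries to Brownian calculations. Three questions remain open: the best value of $C_*$, a version for ranges that vary between steps, and a version that adapts to the variance.

## References

[1] G. Aubrun, I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.*, 2009.

[2] P. Bártfai. Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.*, 1966.

[3] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.*, 2004.

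[4] D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

[5] A. Carter, D. Pollard. Tusnády's inequality revisited. *Ann. Statist.*, 2004.

[6] D. Dzindzalieta. Random walks maximizing the probability to visit an interval. arXiv:1305.6735.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[8] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[9] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. *COLT*, 2014.

[10] E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.

[11] M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.

[12] R. Keener. Improving Brownian approximations for boundary crossing problems. arXiv:1301.7625.

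[13] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete*, 1975 and 1976.

[14] A. Kuchibhotla, Q. Zheng. Near-optimal confidence sequences for bounded random variables. *ICML*, 2021.

[15] D. Martinez-Taboada, A. Ramdas. Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

[16] C. Mathis, I. Waudby-Smith. Confidence horizons. arXiv:2608.03889.

[17] B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.

[18] S. Nagaev. On the speed of convergence in a boundary problem I. *Theory Probab. Appl.*, 1970.

[19] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.

[20] I. Pinelis. On normal domination of (super)martingales. *Electron. J. Probab.*, 2006.

[21] H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 1970.

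[22] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.

[23] A. Sakhanenko. On the speed of convergence in a boundary problem. *Teor. Veroyatnost. i Primenen.*, 1974.

[24] D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.*, 1979.

[25] S. Zhao, E. Zhou, A. Sabharwal, S. Ermon. Adaptive concentration inequalities for sequential decision problems. *NIPS*, 2016.

## A Appendix

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Let $\tau_x$ denote a Brownian first passage time to level $x$. Its distribution function and density are

$$G(t,x)=2\Phi(-x/\sqrt t),\qquad g_x(t)=x(2\pi t^3)^{-1/2}e^{-x^2/2t}.$$

We use the standard facts

$$\tau_x\overset d=x^2\tau_1,\qquad \mathbb Ee^{-\theta\tau_x}=e^{-x\sqrt{2\theta}},\qquad \Pr[\tau_x>t]\le x/\sqrt t,\qquad \Pr[\tau_x\le t]\le e^{-x^2/2t}.$$

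The *quantile coupling* of two laws on the line minimizes the $L^k$ distance for every $1\le k\le\infty$. Its $L^1$ distance is the supremum of the difference of expectations over bounded 1-Lipschitz functions.

The passage from Laplace transform inequalities to stochastic order is studied in [1] for sums at a single large time. Our Lemma 8 is in the spirit of Maurey's infimum convolution method [17]. We use no result from either paper.

### A.1 Moves, the Clock, and Passages

It suffices to prove Theorem 1 when $S$ continues as a simple random walk after a fixed time $N$. Indeed, the resulting couplings are tight on $\mathbb R^{\mathbb N}\times C[0,\infty)$ as $N\to\infty$, and the event in (1) is closed. We may therefore assume that $S$ reaches every level. We use the filtration generated by $S$ and $(A_{n+1})$, so regular conditional laws exist.

A mean-zero law on an interval is a mixture of mean-zero laws on at most two points of that interval. So before step $n$ we may reveal a pair $\ell\le S_{n-1}\le r\le\ell+2$ such that $S_n\in\{\ell,r\}$ and $S_n$ has conditional mean $S_{n-1}$.

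Fix levels $0<y_0<y_1<\cdots\to\infty$, to be chosen in Section A.4. We split each step into *moves*. Let $x\in(\ell,r)$ be the current position and $y$ the lowest level not yet reached. A move goes to $\ell$ or to $\min(r,y)$, with mean displacement zero. Moves are repeated until the position is $\ell$ or $r$. A degenerate step is a single move of size zero. This splitting does not change the law of $S$.

The *clock* starts at 0. After a move in step $n$ that ends at $x$, it reads

$$n-(x-\ell)(r-x)\in[n-1,n].$$

In particular, if $S_n\ge y_i$, then level $y_i$ was reached at a clock reading of at most $n$.

Consider a move from $x$ with displacement $X$ and conditional variance $v$. It advances the clock by $q+\Gamma$. Here $q=1-(x-\ell)(r-x)\in[0,1]$ if the move begins a step, $q=0$ otherwise, and

$$\Gamma=X^2-X(\ell+r-2x),\qquad \mathbb E\Gamma=v,\qquad|\Gamma|\le2|X|.$$

Call a move *full* if it begins a step and $r\le y$. Then $X\in\{-a,b\}$ with $a+b\le2$, and

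$$\Gamma=v=ab=1-q,\qquad|\mathbb EX^3|=v|b-a|\le2v\sqrt q. \tag{2}$$

A *passage* consists of the moves that lead from one level to the next. Its *height* is the difference of the levels, and its *duration* $T$ is the increase of the clock. Within a passage, every move except possibly the first begins a step, and every move except possibly the last has $\Gamma\ge0$. The intervals $[\ell,r]$ of consecutive steps overlap. Hence, if the position gets at least $w$ away from the start of a passage,

$$T\ge w/2-2. \tag{3}$$

The *past* includes all earlier moves, all auxiliary variables already drawn, and the pair $(\ell,r)$ for the next move. Auxiliary variables use independent randomization, so they do not affect the law of later moves. **Each lemma about passages holds conditionally on the past at the start of those passages.**

Set $\Theta=80$ and $p=10^4$.

**Lemma 1.** *There is $c_0\in(0,1)$ such that, for $0<\theta\le\Theta$ and $\lambda^+=\sqrt{2\theta}+c_0\theta^{3/2}$, every $X$ as in (2) satisfies $\mathbb Ee^{\lambda^+X}\le e^{\theta(1-c_0q)}$.*

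*Proof.* Let $\psi(\lambda)=\log\mathbb Ee^{\lambda X}$. The fourth cumulant of $X$ is $v((a+b)^2-6v)\le-2+8q$. So, uniformly in $a$ and $b$,

$$\psi(\lambda)-\frac{\lambda^2}2\le-\frac{q\lambda^2}2+\frac{\sqrt q\,\lambda^3}3-\frac{\lambda^4}{12}+\frac{q\lambda^4}3+O(\lambda^5).$$

The form $x^2/2-xy/3+y^2/12$ is positive definite. Hence, for small $\lambda>0$,

$$\psi(\lambda)\le\lambda^2/2-c(q\lambda^2+\lambda^4).$$

Also $\psi''\le1$, with equality at no more than one point, so $\psi(\lambda)<\lambda^2/2$ for all $\lambda>0$. By compactness, the displayed bound extends to $\lambda\le\sqrt{2\Theta}$ with a smaller $c$. Finally, $\psi'(\lambda)\le\lambda$ gives $\psi(\lambda^+)\le\psi(\sqrt{2\theta})+Cc_0\theta^2$. Take $c_0$ small. ∎

Consider a passage of height $h$ to level $y$. After $k$ moves, let $d_k$ be the remaining distance to $y$, $t_k$ the elapsed clock time, and $Q_k$ the sum of the values $q$. If the latest move belongs to step $n$, consider

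$$\mathbb E\big[e^{\lambda^+(S_n-y)}\mid\text{past}\big]\,e^{-\theta n+c_0\theta Q_k}.$$

By Lemma 1, this is a supermartingale in $k$. At position $x$,

$$\log\mathbb E\big[e^{\lambda^+(S_n-x)}\mid\text{past}\big]=\theta(x-\ell)(r-x)+O(\theta^{3/2}),$$

with a constant independent of $h$. Therefore every stopping time $J$ within the passage satisfies

$$\mathbb E\exp\big(-\lambda^+d_J-\theta t_J+c_0\theta Q_J\big)\le e^{-\lambda^+h+C\theta^{3/2}}\le e^{-h\sqrt{2\theta}-2\theta^{3/2}}, \tag{4}$$

provided $h$ is large. Fix an absolute constant $h\ge12$ for which (4) holds and $\Pr[\tau_h\le h/8]=2\Phi(-\sqrt{8h})\ge e^{-5h}$. By (3), a passage of height $h$ has $T\ge h/4+1$. Let $\nu$ be the law of $\tau_h$.

### A.2 Matching One Passage

**Lemma 2.** *There is an absolute $d_*>h$ with the following property. For a full move and $d\ge d_*$, the quantile coupling of $\tau_d$ and $v+\tau_{d-X}$ has $L^{4p}$ distance at most $Cv(\sqrt q/d+1/d^2)$.*

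*Proof.* Put $k=4p$ and $\gamma=1/(4k)$, and divide both variables by $d^2$. Extend $G$ by zero to $t\le0$. It is then smooth for $x>0$, and $G_t=G_{xx}/2$.

The difference of the two distribution functions at $t$ is $\Delta(t)=\varphi(1/d)-\varphi(0)$, where

$$\varphi(e)=\mathbb E\,G(t-e^2v,\,1-eX).$$

We have $\varphi'(0)=\varphi''(0)=0$ and $\varphi'''(0)=-\mathbb EX^3\,G_{xxx}(t,1)$. On $[0,1/d]$, the fourth derivative of $\varphi$ is bounded by $Cv\sup|\partial_x^jG(t',x)|$. The supremum is over $4\le j\le8$, $t-1\le t'\le t$ and $|x-1|\le2/d$.

For $3\le j\le8$, $|x-1|\le2/d$ and $d$ large,

$$|\partial_x^jG(t,x)|\le Ct^{-3/2}(1+t^{-6})e^{-x^2/2t}\le Cg_1(t)e^{\gamma/t}.$$

The last function increases near 0 and is comparable to $t^{-3/2}$ elsewhere. Replacing $t$ by $t'$ therefore costs only a constant factor. By Taylor's theorem and (2),

$$|\Delta(t)|\le Cv\big(\sqrt q/d^3+1/d^4\big)\,g_1(t)e^{\gamma/t}.$$

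Now interpolate the two laws linearly, as in [19]. At parameter $u\in[0,1)$ the density $f_u$ is at least $(1-u)g_1$, and each quantile moves with speed $|\Delta|/f_u$. The $L^k$ norm of this speed is at most

$$(1-u)^{1/k-1}\Big(\int|\Delta|^kg_1^{1-k}\Big)^{1/k}.$$

Integrate over $u$, use $\int g_1e^{k\gamma/t}\,dt<\infty$, and multiply by $d^2$. ∎

The next lemma follows a forecast of the duration, obtained by pretending that the rest of the passage is Brownian.

**Lemma 3.** *For a passage of height $h$ there are variables $F_0,F_1,\dots$ and $\Omega\ge0$ with these properties.*

1. *Given the past after $k$ moves, $F_k$ has the law of $t_k+\tau_{d_k}$. At the end of the passage, $F_k=T$.*
2. *$\mathbb E\Omega^p\le C$, and for all $k\le k'$,*
$$|F_{k'}-F_k-(Q_{k'}-Q_k)|\le\tfrac12(Q_{k'}-Q_k)+\Omega .$$

*Proof.* Call the move from state $k$ *far* if $d_k\ge d_*$, and *near* otherwise. Far moves are full. Along with a near move, draw the time $\sigma$ at which a Brownian motion leaves the interval between the two possible values of $X$, conditioned on leaving at $X$.

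Define $F_k$ backwards from the end of the passage.

- For a near move, put $F_k=F_{k+1}-q-\Gamma+\sigma$.
- For a far move, let $F_k-t_k$ be the image of $F_{k+1}-t_k-q$ under the increasing map that carries the law of $v+\tau_{d_k-X}$ to that of $\tau_{d_k}$.

Both rules carry property 1 from $k+1$ to $k$. For near moves this is the strong Markov property. To start the backward induction, truncate after $N'$ moves and draw $F_{N'}$ from the required law. The truncated and untruncated constructions agree when the passage has at most $N'$ moves. Letting $N'\to\infty$ proves property 1.

Let $I=\sum_kv_k/(1+d_k)^2$, where $v_k$ is the variance of the move from state $k$. Taylor's theorem gives

$$\mathbb E\sqrt{1+d-X}\le\sqrt{1+d}\;e^{-cv/(1+d)^2}.$$

The resulting supermartingale shows that $\mathbb Ee^{cI}\le\sqrt{1+h}$.

For a far move, Lemma 2 gives $U_k\ge0$ with conditional $4p$-th moment at most $C$ such that

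$$|F_{k+1}-F_k-q|\le U_kv_k\big(\sqrt q/d_k+1/d_k^2\big)\le q/2+w_k(U_k+U_k^2),\qquad w_k=v_k/d_k^2 .$$

Let $\Omega_1$ be the sum of $w_k(U_k+U_k^2)$ over far moves. Since $\sum w_k\le4I$, the Hölder and Cauchy–Schwarz inequalities give

$$\mathbb E\Omega_1^p\le\big(\mathbb E(4I)^{2p-1}\big)^{1/2}\Big(\mathbb E\sum w_k(U_k+U_k^2)^{2p}\Big)^{1/2}\le C.$$

For a near move, $F_{k+1}-F_k-q=\Gamma-\sigma$ is a martingale difference. Its conditional second and $p$-th absolute moments are at most $Cv_k$. This follows from $|\Gamma|\le2|X|$ and the Burkholder–Davis–Gundy bound $\mathbb E\sigma^j\le C_j\mathbb EX^{2j}$.

Burkholder's inequality [4] states that martingale differences $\delta_k$ satisfy

$$\mathbb E\max_n\Big|\sum_{k\le n}\delta_k\Big|^p\le C\,\mathbb E\Big(\sum\mathbb E[\delta_k^2\mid\text{past}]\Big)^{p/2}+C\sum\mathbb E|\delta_k|^p .$$

The variances of near moves sum to at most $CI$. So the largest absolute partial sum $\Omega_2$ of the terms $\Gamma-\sigma$ has $\mathbb E\Omega_2^p\le C$. Take $\Omega=\Omega_1+2\Omega_2$. ∎

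From now on, $L$ is any integer above a sufficiently large absolute constant, and

$$m=L^{18},\quad\theta_*=L^{-150},\quad s=L^{198},\quad K=L^{399},\quad\eta=L^{-400},\quad H=L^{1000}.$$

We next replace $T$ by a proxy that stays within a bounded distance of a Brownian time and keeps the advantage in (4).

**Lemma 4.** *For a passage of height $h$ there are $Y\sim\nu$ and $V_0\ge0$ such that $|V_0-Y|\le L/4$, $V_0\le T+\eta Y/4$, and*

$$\mathbb Ee^{-\theta V_0}\le e^{-\theta^{3/2}}\,\mathbb Ee^{-\theta Y}\qquad\text{for }\eta^2\le\theta\le\Theta.$$

*Proof.* Put $\hat T=\min(T,F_0+2\sqrt L)\ge0$. By Lemma 3, $-\Omega\le\hat T-F_0\le2\sqrt L$.

Let $J$ be the first $k$ at which $Q_k\ge\sqrt L$ or the passage ends. Then $Q_J\le\sqrt L+1$, and either $d_J=0$ or $Q_J\ge\sqrt L$. On the event $\Omega\le c_0\sqrt L/4$, Lemma 3 gives both $F_J\le F_0+2\sqrt L$ and $T\ge F_J-c_0Q_J/2$. Hence

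$$\mathbb Ee^{-\theta\hat T}\le\mathbb E\exp\big(-\sqrt{2\theta}\,d_J-\theta t_J+c_0\theta Q_J/2\big)+CL^{-p/2}.$$

If $\sqrt\theta\,d_J\le\sqrt L/2$, then $c_0\theta^{3/2}d_J\le c_0\theta Q_J/2$, so the integrand is at most the one in (4). Otherwise the passage has not ended, so $t_J\ge Q_J$ and the integrand is at most $e^{-\sqrt L/2}$. Therefore

$$\mathbb Ee^{-\theta\hat T}\le e^{-h\sqrt{2\theta}-2\theta^{3/2}}+CL^{-p/2}. \tag{5}$$

Couple $Y\sim\nu$ with $\hat T$ by quantiles. Since $F_0\sim\nu$, optimality gives $\mathbb E|\hat T-Y|^p\le CL^{p/2}$.

Suppose the coupling pairs $Y=t$ with $\hat T=t-z$, where $1\le z\le t$. By monotonicity, $Y-\hat T\ge z/2$ whenever $Y\in[t-z/2,t]$. This event has probability at least $czt^{-3/2}$. Thus $z\le C\sqrt L\,t^{3/(2p)}$. This is at most $L/4$ when $t\le\eta^{-2}$, and at most $\sqrt t/4\le\eta t/4$ otherwise. So, almost surely,

$$\hat T\ge Y-L/4-\eta Y/4.$$

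Let $V_0$ be the point of $[Y-L/4,Y+L/4]$ nearest to $\hat T$. The pointwise claims follow. Also $\mathbb E|V_0-\hat T|\le CL^{1-p/2}$, so (5) holds for $V_0$ with error $CL^{1-p/2}$. This error is negligible compared with $\theta^{3/2}\ge L^{-1200}$. ∎

**Lemma 5.** *There is an absolute $c_1\in(0,1/2)$ such that, with the same $Y$, every $\theta\in(0,\Theta]$ admits a variable $V$ satisfying:*

1. *$|V-Y|\le L$ and $T\ge(1-\eta)V+c_1\sqrt\eta$;*
2. *$\mathbb E[e^{-\theta V};Y\le H]\le e^{-c\theta(\sqrt\theta+\sqrt\eta)}\,\mathbb E[e^{-\theta Y};Y\le H]$;*
3. *if $\theta\le\theta_*$, then $0\le\mathbb E(V-Y)\le1/m$.*

*Proof.* If $\theta>\theta_*$, take $V=V_0-\sqrt\eta$. Part 2 follows from Lemma 4, because $\theta\sqrt\eta$ and $\Pr[Y>H]\le CL^{-500}$ are negligible compared with $\theta^{3/2}$.

Now let $\theta\le\theta_*$. For $\theta\ge\eta^2$, Lemma 4 and $e^{-x}\ge1-x$ give

$$\mathbb E[(V_0-Y)e^{-\theta Y}]\ge\sqrt\theta/2.$$

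The left side varies by at most $CL\eta$ over $\theta\in[0,\eta^2]$. Also, $\mathbb E[\min(\eta Y/4,1)e^{-\theta Y}]\ge c\sqrt\eta$ for $\theta\le\eta$, as one sees from the event $1\le\eta Y\le2$. So for small $c_1$, the variable

$$D=V_0-Y+\min(\eta Y/4,1)-2c_1\sqrt\eta$$

satisfies

$$\mathbb E[De^{-\theta Y}]\ge c(\sqrt\theta+\sqrt\eta)\qquad\text{for } 0\le\theta\le\theta_*. \tag{6}$$

Put $V=Y+D-(\mathbb ED-1/m)_+$. Then $|V-Y|\le L$ and part 3 holds. Moreover, (6) remains true with $V-Y$ in place of $D$. Indeed, if anything was subtracted, then

$$\mathbb E[(V-Y)e^{-\theta Y}]\ge1/m-CL\sqrt\theta\ge1/(2m).$$

Part 2 now follows from $e^{-\theta(V-Y)}\le1-\theta(V-Y)+\theta^2L^2$. The errors $\theta^2L^2$ and $\theta L\Pr[Y>H]$ are negligible compared with $\theta^{3/2}$ and $\theta\sqrt\eta$, respectively.

In both cases, $V\le T+\eta Y-2c_1\sqrt\eta\le T+\eta V+\eta L-2c_1\sqrt\eta$. This gives part 1. ∎

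### A.3 Matching a Block of Passages

A *block* consists of $m$ consecutive passages of height $h$. Write $\mathbf Y=(Y_1,\dots,Y_m)$ for the variables from Lemma 4, and $\Sigma\mathbf Y$ for their sum. Each $Y_i$ has law $\nu$ given the past before its passage, so $\mathbf Y\sim\nu^m$. Fix $\theta$ at the start of the block, and let $\mathbf V$ be the vector of proxies from Lemma 5.

The variance of $\Sigma\mathbf V-\Sigma\mathbf Y$ can grow linearly in $m$, which is just too large for our purpose. The next lemma reduces it.

**Lemma 6.** *If $\theta\le\theta_*$, there is $\mathbf Y^*\sim\nu^m$ such that:*

1. *$\mathbf Y^*=\mathbf Y$ when $\Sigma\mathbf Y>s$, and $\Sigma\mathbf Y^*\le s$ otherwise;*
2. *$D=\Sigma\mathbf V-\Sigma\mathbf Y^*$ satisfies $|D|\le mL$ and $\mathbb ED^2\le L^{15}$.*

*Proof.* We use Lindeberg's replacement argument. Let $f$ be bounded and 1-Lipschitz, and put $f_k(x)=\mathbb Ef(x+\tau_{kh})$. For $k\ge1$ we have $|f_k'|\le1$ and $|f_k''|\le\int|g_{kh}'|\le C/k^2$. With $x_i=V_1+\dots+V_{i-1}$,

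$$\mathbb Ef(\Sigma\mathbf V)-\mathbb Ef(\Sigma\mathbf Y)=\sum_{i=1}^m\mathbb E\big[f_{m-i}(x_i+V_i)-f_{m-i}(x_i+Y_i)\big].$$

The last term is at most $L$ in absolute value. For $k=m-i\ge1$, compare the bracket with $(V_i-Y_i)f_k'(x_i)$. By Lemma 5, the absolute value of the $i$-th term is at most

$$\frac1m+CL\,\mathbb E\min\Big(1,\frac{Y_i+L}{k^2}\Big)\le\frac1m+\frac{CL}k+\frac{CL^2}{k^2}.$$

The total is at most $CL^2$.

Next, $\Sigma\mathbf V-\Sigma\mathbf Y$ is a sum of $m$ martingale differences bounded by $2L$, plus a drift of at most 1. Its fourth moment is therefore at most $CL^4m^2$.

Let $\mathcal G=\{\Sigma\mathbf Y\le s\}$. Its complement has probability at most $Cm/\sqrt s$, so it contributes at most 1 to the first and second absolute moments of $\Sigma\mathbf V-\Sigma\mathbf Y$.

On $\mathcal G$, recouple the conditional laws of $\Sigma\mathbf V$ and $\Sigma\mathbf Y$ by quantiles, keeping $\Sigma\mathbf V$ as it is. Then draw $\mathbf Y^*$ from $\nu^m$ conditioned on the new sum. Off $\mathcal G$, put $\mathbf Y^*=\mathbf Y$. The properties of the quantile coupling give

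$$|D|\le mL,\qquad\mathbb E[|D|;\mathcal G]\le CL^2,\qquad\mathbb E[D^4;\mathcal G]\le CL^4m^2.$$

By Hölder's inequality, $\mathbb ED^2\le CL^{8/3}m^{2/3}+1\le L^{15}$. ∎

**Lemma 7.** *For $0<\theta\le\Theta$, let $\pi$ be the probability law on $(0,H]$ with density proportional to $e^{-\theta t}g_h(t)$. Let $\rho$ be a positive measurable function on $(0,H]^m$ with $|\log\rho|\le\varepsilon$. Then some map $\mathbf y\mapsto\mathbf z$ carries $\rho\,\pi^m/\pi^m(\rho)$ to $\pi^m$ and satisfies*

$$\theta|z_i-y_i|+|\log(z_i/y_i)|\le C\varepsilon\qquad\text{for all } i.$$

*Proof.* Let $\Lambda(t)=\log\big(\pi(0,t]/\pi(t,H]\big)$. For $t\ge h^2$ the density $g_h$ is decreasing, so

$$\Lambda'(t)\ge\max\{\theta,\ g_h(t)/\Pr[\tau_h>t]\}.$$

For $t\le h^2$,

$$\Lambda'(t)\ge e^{-\Theta h^2}g_h(t)/\Pr[\tau_h\le t]\ge c/t.$$

In both ranges, $\Lambda'(t)\ge c(\theta+1/t)$.

Use Rosenblatt's triangular map [22]: $z_i$ is the quantile of $\pi$ that matches the conditional quantile of $y_i$ given $y_1,\dots,y_{i-1}$. The conditional density of $y_i$ relative to $\pi$ varies by a factor of at most $e^{2\varepsilon}$. Hence $|\Lambda(z_i)-\Lambda(y_i)|\le2\varepsilon$. Integrating the bound on $\Lambda'$ finishes the proof. ∎

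We now introduce the reserve of time $\beta$, together with the function

$$\kappa(\beta)=\Theta s\,e^{-\beta/s}.$$

The weight $e^{\kappa(\beta)}$ will account for the bias in the Brownian times. Let $\mathcal N=\{\max_iY_i\le H\}$.

**Lemma 8.** *Let $\beta\ge-s$ be known at the start of a block. There are $\mathbf Z\in(0,\infty)^m$ and $\beta'\ge-s$ such that:*

1. *$\mathbb E[e^{\kappa(\beta')-\kappa(\beta)}\Psi(\mathbf Z)]\le\nu^m(\Psi)$ for every measurable $\Psi\ge0$;*
2. *$\max_iZ_i\le H$ on $\mathcal N$, and $\mathbf Z=\mathbf Y$ off $\mathcal N$;*
3. *$\sum_{i\le k}[T_i-(1-2\eta)Z_i-c_1\sqrt\eta]$ is at least $-2s$ for all $k\le m$, and at least $(1-\eta)(\beta'-\beta)$ for $k=m$.*

*Proof.* Off $\mathcal N$, put $\mathbf Z=\mathbf Y$ and $\beta'=\beta$. By Lemma 4, the $i$-th term in part 3 is at least $\eta Y_i-L$. Since $mL\le\min(s,\eta H)$, part 3 holds there. It remains to define the variables on $\mathcal N$ so that

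$$\mathbb E[e^{\kappa(\beta')-\kappa(\beta)}\Psi(\mathbf Z);\mathcal N]\le\int_{(0,H]^m}\Psi\,d\nu^m. \tag{7}$$

*Case $\beta<0$.* Draw the $Z_i$ independently from $\nu$ conditioned on $(0,h/8]$, and put $\beta'=\beta+mh/8$. Part 3 follows from $T_i\ge h/4+1$. Also,

$$\kappa(\beta')-\kappa(\beta)\le-\Theta mh/16=-5mh.$$

By the choice of $h$, the law of $\mathbf Z$ has density at most $e^{5mh}$ relative to $\nu^m$. This proves (7).

*Case $\beta\ge0$.* Use the proxies for $\theta=\Theta e^{-\beta/s}$. For $|x|\le s$,

$$\kappa(\beta+x)-\kappa(\beta)\le-\theta x+\theta x^2/s. \tag{8}$$

Define $\mathbf Y^*$ and a function $u$ as follows, with $C_2$ a large absolute constant.

- If $\theta\le\theta_*$, take $\mathbf Y^*$ from Lemma 6 and $u(\mathbf y)=C_2L^{19}\sum_i\min(\theta y_i,1)$.
- If $\theta>\theta_*$, take $\mathbf Y^*=\mathbf Y$ and $u=C_2L^{19}m$.

In both cases $u\le C_2L^{37}$ and $\mathcal N=\{\max_i Y_i^*\le H\}$. The difference $D=\Sigma\mathbf V-\Sigma\mathbf Y^*$ satisfies $|D|\le L^{19}$. Put

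$$\rho(\mathbf y)=\mathbb E\Big[\exp\Big(-\theta D+\frac{2\theta}s\big(D^2+u(\mathbf y)^2\big)\Big)\,\Big|\,\mathbf Y^*=\mathbf y\Big].$$

For large $L$ we have $|\log\rho|\le2\theta L^{19}$. Let $\mathbf Z$ be the image of $\mathbf Y^*$ under the map of Lemma 7. Then $|Z_i-Y_i^*|\le CL^{19}$. When $\theta\le\theta_*$, also $|Z_i-Y_i^*|\le C\theta L^{19}Y_i^*$. These constants do not depend on $C_2$, so we can choose $C_2$ to ensure

$$\sum_i|Z_i-Y_i^*|\le u(\mathbf Y^*).$$

Set $\beta'=\beta+\Sigma\mathbf V-\Sigma\mathbf Z$. Then $|\beta'-\beta|\le|D|+u\le s$, so $\beta'\ge-s$. By Lemma 5, the sum in part 3 is at least $(1-\eta)\sum_{i\le k}(V_i-Z_i)$. Partial sums of $\mathbf Y^*$ exceed those of $\mathbf Y$ by at most $s$. Hence $\sum_{i\le k}(V_i-Z_i)\ge-mL-s-u\ge-2s$, and part 3 follows.

Let $\zeta=\mathbb E[e^{-\theta\Sigma\mathbf Y};\mathcal N]$. By (8) and Lemma 7, the left side of (7) is at most

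$$\mathbb E\big[\rho(\mathbf Y^*)e^{-\theta\Sigma\mathbf Y^*}e^{\theta\Sigma\mathbf Z}\Psi(\mathbf Z);\mathcal N\big]=\zeta\,\pi^m(\rho)\int e^{\theta\Sigma\mathbf z}\Psi\,d\pi^m=\pi^m(\rho)\int_{(0,H]^m}\Psi\,d\nu^m .$$

So it suffices to show that

$$\pi^m(\rho)=\zeta^{-1}\,\mathbb E\big[e^{-\theta\Sigma\mathbf V}e^{2\theta(D^2+u^2)/s};\mathcal N\big]\le1.$$

Applying part 2 of Lemma 5 to the passages in turn gives

$$\mathbb E[e^{-\theta\Sigma\mathbf V};\mathcal N]\le\zeta\,e^{-cm\theta(\sqrt\theta+\sqrt\eta)}.$$

If $\theta>\theta_*$, it follows that $\log\pi^m(\rho)\le-c\theta L^{-75}+C\theta L^{74-198}<0$.

If $\theta\le\theta_*$, then $\zeta\ge1/2$ and $e^{-\theta\Sigma\mathbf V}\le2$. Moreover, $\mathbb Eu^2\le CL^{38}m^2\sqrt\theta\le1$. Lemma 6 now gives

$$\pi^m(\rho)\le1-c\,m\theta\sqrt\eta+C\theta L^{15}/s=1-c\theta L^{-182}+C\theta L^{-183}<1 .\qquad∎$$

### A.4 Proof of the Pathwise Inequality

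A *phase* with parameter $L$ is one passage of height $1/L$, followed by $K$ passages of height $h$. Write $T_0,T_1,\dots,T_K$ for their durations.

**Lemma 9.** *There is an absolute $C_3$ such that every phase admits $\mathbf Z^*\sim\nu^K$ for which, almost surely,*

$$\sum_{i=0}^kT_i-(1-2\eta)\sum_{i=1}^kZ_i^*\ \ge\ c_1\sqrt\eta\,k-C_3s\log L\qquad\text{for } 0\le k\le K.$$

*Proof.* Apply Lemma 8 to the $K/m$ blocks in turn, starting from $\beta_0=2000\,s\log L$. Concatenate the results into $\mathbf Z\in(0,\infty)^K$. The reserve never falls below $-s$, so part 3 gives

$$\sum_{i=1}^k\big[T_i-(1-2\eta)Z_i\big]\ge c_1\sqrt\eta\,k-\beta_0-3s. \tag{9}$$

Iterate part 1 and use $\kappa\ge0$. This shows that, given the first passage, the law of $\mathbf Z$ is at most $e^{\kappa(\beta_0)}\nu^K$. Here $\kappa(\beta_0)=80L^{-1802}$.

Let $\mathcal E$ be the event that the first passage goes at least $2KH+4$ below its starting level. On $\mathcal E$ we have $T_0\ge KH$, by (3). By optional stopping,

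$$\Pr[\mathcal E]\ge\frac{1/L}{2KH+7}\ge\kappa(\beta_0).$$

Hence $(1-\Pr[\mathcal E])e^{\kappa(\beta_0)}\le1$, and

$$\chi=\nu^K-\Pr[\mathbf Z\in\cdot\,,\ \mathcal E^c]$$

is a nonnegative measure of mass $\Pr[\mathcal E]$.

For a vector $\mathbf z$, let $\Pi(\mathbf z)$ record which blocks contain a coordinate above $H$, together with all coordinates in those blocks. By part 2 of Lemma 8, $\Pi(\mathbf Z)=\Pi(Y_1,\dots,Y_K)$. So $\Pi(\mathbf Z)$ is independent of $\mathcal E$ and has the law of $\Pi$ under $\nu^K$. It follows that $\Pi$ has this same law under $\chi/\Pr[\mathcal E]$.

Off $\mathcal E$, put $\mathbf Z^*=\mathbf Z$. On $\mathcal E$, draw $\mathbf Z^*$ from $\chi$ conditioned on $\Pi=\Pi(\mathbf Z)$. Then $\Pr[\mathbf Z^*\in\cdot\,,\mathcal E]=\chi$, so $\mathbf Z^*$ has exactly the law $\nu^K$.

On $\mathcal E$, we have $Z_i^*\le Z_i+H$ for every $i$, and the delay $T_0\ge KH$ covers the total increase. Off $\mathcal E$, we have $T_0\ge-2$. In both cases the claim follows from (9). ∎

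*Proof of Theorem 1.* Let $L_j=2^j$ and $R_j=C_3L_j^{198}\log L_j$. Choose $j_0$ so large that, for all $j\ge j_0$, the lemmas apply with $L=L_j$ and $c_1L_j^{199}\ge R_{j+1}$.

Take $y_0=2R_{j_0}+4$, so the clock reads at least $R_{j_0}$ when $y_0$ is reached. Choose the remaining levels to form consecutive phases with parameters $L_{j_0},L_{j_0+1},\dots$.

To each level $y_i$ we assign a Brownian level $z_i$ and a Brownian time, both equal to 0 at $y_0$.

- A passage of height $1/L$ changes neither.
- A passage of height $h$ raises the Brownian level by $h\sqrt{1-2\eta}$. It raises the Brownian time by $(1-2\eta)Z^*$, where $Z^*$ is the corresponding coordinate from Lemma 9.

Lemma 9 holds conditionally on the past, so these time increments are independent. Each has the law of $\tau_{h\sqrt{1-2\eta}}$. They therefore have the joint law of the successive passage times of a Brownian motion through the levels $z_i$. Draw $B$ from its conditional law given these times.

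Call the clock reading minus the Brownian time the *lead*. Suppose the lead is at least $R_j$ at the start of phase $j$. By Lemma 9, it is nonnegative at every level of that phase. At the end of the phase it is at least

$$c_1\sqrt\eta\,K=c_1L_j^{199}\ge R_{j+1}.$$

By induction, the lead is nonnegative at every level. Thus $S_n\ge y_i$ implies $M_n\ge z_i$.

A phase increases $y_i-z_i$ by at most $1/L+2h\eta K=(1+2h)/L$. Summing over phases gives $y_i-z_i\le y_0+1+2h$ for all $i$. Consecutive levels are at most $h$ apart, and $M_n\ge0$. Therefore

$$S_n\le M_n+y_0+1+3h\qquad\text{for all } n.\qquad∎$$

### A.5 Proofs for Arbitrary Boundaries and Limits

*Proof of Theorem 2.* The upper bound is immediate from Theorem 1.

For the lower bound, let $T$ be the time a simple random walk takes to reach 1, and let $Y\sim\tau_1$. We have $\Pr[T>2k]=\binom{2k}k4^{-k}$. By Stirling's formula, both variables have tail $\sqrt{2/(\pi t)}\,(1+O(1/t))$. Their quantile coupling therefore satisfies $|T-Y|\le C$. Moreover,

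$$\mathbb Ee^{-\theta T}=e^{-\operatorname{arccosh}(e^\theta)}=\mathbb Ee^{-\theta Y}+O(\theta^{3/2}).$$

Dividing the difference by $\theta$ and letting $\theta\to0$ shows that $\mathbb E(T-Y)=0$.

Fix an integer $w\ge1$. Take independent copies $(T_i,Y_i)_{i\ge1}$ of this pair and an independent $Y_0\sim\tau_w$. Put $\eta_i=2^{-1.1j}$, where $j\ge0$ is the least integer with $i\le2^jw$. Construct:

- a simple random walk that first reaches $k$ at time $\sum_{i=1}^kT_i$;
- a Brownian motion that first reaches $z_k=w+\sum_{i=1}^k\sqrt{1+\eta_i}$ at time $Y_0+\sum_{i=1}^k(1+\eta_i)Y_i$.

Note that $z_k\le k+Cw$. Consider the following events, for all $j\ge0$:

$$Y_0\ge w,\qquad\max_{k\le2^jw}\sum_{i=1}^k(T_i-Y_i)\le2^{0.6j}w,\qquad\sum_{i=1}^{2^jw}Y_i\ge2^{1.7j+1}w.$$

They fail with probability at most $e^{-w/2}$, $\exp(-c2^{0.2j}w)$ and $\exp(-2^{0.3j}w/4)$, respectively. The second bound is Hoeffding's maximal inequality. So all of them hold with probability at least $1-Ce^{-cw}$.

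When they hold, the walk reaches each $k$ no later than $B$ reaches $z_k$. For $k\le w$, the time $Y_0$ covers the discrepancy. For $2^jw<k\le2^{j+1}w$, it is covered by $\sum_{i=1}^k\eta_iY_i\ge2^{0.6j+1}w$. Hence $\max_{k\le n}S_k\ge M_n-Cw-1$ for all $n$. Choosing $w$ proportional to $x$, and enlarging $C$ to cover small $x$, we obtain

$$\Pr\Big[\exists n,\ \max_{k\le n}S_k\ge f(n)\Big]\ge\mathrm{Br}(f+x)-Ce^{-cx}.$$

If $f$ is nondecreasing, the walk itself crosses $f$ on this event. In general, stop the walk at the first $k$ such that $S_k\ge f(n)$ for some $n\ge k$. The stopped walk is a Hoeffding martingale, and it crosses $f$ on this event. ∎

*Proof of Theorem 3.* Let $\xi$ be Bernoulli with mean $1/4$. The Kearns–Saul inequality [11] states that $\log\mathbb Ee^{t(\xi-1/4)}\le t^2/(8\log3)$ for all real $t$. So $X=w(\xi-1/4)$, with $w^2=4\log3$, satisfies the subgaussian condition.

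At $\lambda=w/2$ equality holds: $\mathbb Ee^{\lambda X}=\sqrt3=e^{\lambda^2/2}$. Under the exponential tilt by $\lambda$, the step $X$ has mean $\lambda$ and variance $\sigma^2=\frac34\log3<1$.

Suppose (1) holds with some $C\ge0$. Let $N(y)$ be the first $n$ with $S_n\ge y$. Then $N(y+C)\ge\tau_y$ for all $y>0$ simultaneously. Fix $k$, put $y_j=y^j$, and define the nonincreasing function

$$\Psi(t_1,\dots,t_k)=e^{-\lambda^2t_k/2}\prod_{j\le k}\mathbf 1\Big\{t_j\le y_j/\lambda+\sqrt{y_j/\lambda^3}\Big\}.$$

Then $\mathbb E\Psi\big((N(y_j+C))_j\big)\le\mathbb E\Psi\big((\tau_{y_j})_j\big)$.

Tilt both processes by $\lambda$. The overshoot of the walk is at most $w$, so

$$e^{-\lambda(C+w)}P_S\le P_B,$$

where $P_S$ and $P_B$ are the tilted probabilities that all $k$ indicators equal 1.

Let $y\to\infty$. By the central limit theorem for passage times and the strong Markov property, the $k$ standardized passage times converge to independent normal variables. Thus $P_S\to\Phi(1/\sigma)^k$ and $P_B\to\Phi(1)^k$. Since $\sigma<1$, this is a contradiction for large $k$. ∎

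### A.6 Proofs for the Applications

*Proof of Theorem 4.* Let $S_n=\sum_{i\le n}(\xi_i-\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}])$. Under the null hypothesis, $\sum_{i\le n}\xi_i\le S_n\le M_n+C_*$. So $N\le n$ implies $M_N\ge g(N)$, and hence $B_u\ge g(u)$ for some $u\le n$.

For the second claim, the sum of the observations at time $N\wedge n$ is at most $g(N\wedge n)+C_*+1$. Wald's identity and Jensen's inequality give

$$\mu\,\mathbb E(N\wedge n)\le g(\mathbb E(N\wedge n))+C_*+1.$$

Let $n\to\infty$. ∎

*Proof of Theorem 5.* Label the best arm 1. Apply Proposition 1 to the centered reward sums of the other arms and to the negative of the centered reward sum of arm 1. Suppose arm $a\ne1$ is output, and put $x_b=M^b_{n_b}+C_*$ for each arm $b$. Since arm 1 has the larger mean,

$$\hat\mu_a-\hat\mu_1\le x_a/n_a+x_1/n_1.$$

By the Cauchy–Schwarz inequality,

$$\frac{n_an_1}{2(n_a+n_1)}(\hat\mu_a-\hat\mu_1)_+^2\le\frac{x_a^2}{2n_a}+\frac{x_1^2}{2n_1}\le U_a+U_1+\phi(n_a)+\phi(n_1).$$

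The stopping rule therefore forces $U_1+U_a>z$. ∎
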